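# What each revision costs: forgetting in Horn sequences of belief revisions

Claude

*Autonomous unpublished manuscript*

## Abstract

A belief revision is redundant if forgetting it leaves the final state of beliefs unchanged. For Horn formulae, this was known to be checkable in polynomial time for two lexicographic revisions and coNP-hard for arbitrarily many. The case of three was open. This article covers every length and eight revision operators, applied from the flat doxastic state.

Redundancy in a sequence of $k$ consistent Horn revisions of total size $N$ is decidable in time $2^{O(k)}N^{\min(k,h+2)}$, where $h$ counts the lexicographic, restrained and moderate severe revisions after the first. Under the Strong Exponential Time Hypothesis, this exponent is optimal for every $k\ge 2$ and $h<k$. It is $k$ for lexicographic revisions and $2$ for any mixture of the other five operators. Under the Exponential Time Hypothesis, natural and severe revisions admit no $2^{o(k)}N^{O(1)}$ algorithm. Irredundancy of lexicographic Horn revisions is W[P]-complete with parameter $k$.

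## 1 Introduction

An agent that stores its history of revisions may drop one of them at no loss if the others lead to the same beliefs. Recognizing such a revision is the redundancy problem [Lib24, Lib25].

The problem is coNP-complete already for two lexicographic revisions, and $D^p$-hard when natural and severe revisions are mixed. The known tractable case is that of two lexicographic Horn revisions, while arbitrarily many are again coNP-hard. Liberatore [Lib25] asks where tractability ends, and names three revisions and a linear number of revisions as candidates.

Under standard assumptions, it ends at neither. Every fixed length is polynomial. No length bound that tends to infinity is, if the bound is computable and nondecreasing and FPT $\ne$ W[P].

Polynomiality for a fixed length is elementary. The main question is the degree of the polynomial, and the answer depends on the operators. With $N$ the size of the sequence, the algorithm of Section 4 pays as follows.

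| Operator | Cost |
|---|---|
| severe, deep severe, very radical, full meet | polynomial in their number |
| natural | a constant factor for each revision |
| lexicographic, restrained, moderate severe | a factor $O(N)$ for each revision |

The last two rows are matched by lower bounds.

- Under the Strong Exponential Time Hypothesis, $k\ge2$ Horn revisions by any one operator of the last row require time $N^{k-o(1)}$. Three lexicographic revisions take cubic time, and no smaller exponent is possible. The same number of natural revisions takes quadratic time, as does any fixed number.
- Under the Exponential Time Hypothesis, the cost is exponential in the number of natural revisions when they are mixed with severe revisions.

Some ingredients come from earlier work. The operators and Q-combinations are those of [Lib25], and the complexity of inference from mixed sequences is studied in [Lib23]. Eiter, Ibaraki and Makino give polynomial algorithms for disjunctions of boundedly many Horn theories [EIM01], and Theorem 1 is in the same spirit. They also study Horn functions with a Horn complement [EIM98], which are the separators of Lemma 2. The reductions use the two-rail simulation of circuits [Gol77] and the splitting of variables into blocks [Wil05, PW10]. That forward chaining from a few chosen facts yields W[P]-hard problems goes back to [ADF95].

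Section 2 contains the definitions. Section 3 treats sequences of fixed length and Section 4 gives the operator-dependent algorithm. Sections 5 and 6 prove the lower bounds. Section 7 lists what remains open.

## 2 Definitions

### 2.1 Doxastic states

A doxastic state is a connected preorder on the propositional models, written as the list of its classes $C=[C(0),\ldots,C(m)]$ from the most to the least believed. The flat state has a single class.

The *spheres* of $C$ are the empty set and the unions $C(0)\cup\cdots\cup C(i)$ [Gro88]. Two states coincide exactly when they have the same spheres. A *chain* of $C$ is a list
$$\emptyset=X_0\subseteq X_1\subseteq\cdots\subseteq X_r=\mathsf{true}$$
of all its spheres, with repetitions allowed.

### 2.2 Notation

A formula also denotes its set of models, and a model is written as its set of true variables. A Horn formula is a conjunction of clauses with at most one positive literal each. The empty conjunction is $\mathsf{true}$. The negation of a clause is a conjunction of literals, and is therefore Horn.

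Forward chaining decides Horn satisfiability in linear time [DG84]. It repeatedly takes a clause whose negated variables have all been derived, and derives its positive literal, or $\mathsf{false}$ if there is none. The formula is inconsistent exactly when $\mathsf{false}$ is derived.

### 2.3 Belief revision

All revising formulae are assumed consistent. Given a chain and a formula $A$, let $l$ be the least index with $A\cap X_l\neq\emptyset$ and $u$ the least index with $A\subseteq X_u$. The set $K=A\cap X_l$ consists of the minimal models of $A$.

The eight operators defined in [Lib25], which include those of [Nay94, Bou96, BM06, Rot09], produce the following chains.

| Operator | Chain after revising by $A$ |
|---|---|
| lexicographic | $A\cap X_0,\ldots,A\cap X_r,\ A\cup X_1,\ldots,A\cup X_r$ |
| moderate severe | $A\cap X_0,\ldots,A\cap X_r,\ A\cup X_l,\ldots,A\cup X_r$ |
| restrained | $\emptyset,\ K$, then $K\cup X_{i-1}\cup(A\cap X_i),\ K\cup X_i$ for $i=1,\ldots,r$ |
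| natural | $\emptyset,\ K\cup X_0,\ldots,K\cup X_{l-1},\ X_l,\ldots,X_r$ |
| severe | $\emptyset,\ K,\ X_l,\ldots,X_r$ |
| deep severe | $A\cap X_0,\ldots,A\cap X_u,\ X_u,\ldots,X_r$ |
| very radical | $A\cap X_0,\ldots,A\cap X_r,\ \mathsf{true}$ |
| full meet | $\emptyset,\ K,\ \mathsf{true}$ |

The first three operators are called *heavy*. Four facts can be read off the table.

- **(F1)** The first class of the revised state is $K$.
- **(F2)** Revising the flat state or the state $[A,\neg A]$ by $A$ gives $[A,\neg A]$.
- **(F3)** Revising by $\mathsf{true}$ changes nothing, except with full meet.
- **(F4)** A heavy revision at most doubles the length of the chain. Any other adds at most one entry.

### 2.4 Redundancy of revisions

Every sequence is applied to the flat state. Deleting a designated revision from the *complete* sequence gives the *reduced* sequence. The revision is *redundant* if the two produce the same state.

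The *pattern* of a sequence is the list of its operators. By (F2), the first operator of a pattern has no influence. The following parameters are used throughout:

- $k$ is the number of revisions;
- $h$ is the number of heavy revisions in positions $2,\ldots,k$;
- $d$ is the number of natural revisions in positions $2,\ldots,k$;
- $N$ is the total number of literal occurrences, clauses and revisions.

Time is that of a deterministic random-access machine with words of logarithmic length.

### 2.5 Complexity assumptions

The Exponential Time Hypothesis (ETH) says that, for some $\delta>0$, 3-SAT on $n$ variables has no $O(2^{\delta n})$ algorithm. It implies that 3-SAT with $m$ clauses has no $2^{o(m)}$ algorithm [IPZ01].

The Strong Exponential Time Hypothesis (SETH) says that for every $\delta>0$ there is a clause width for which satisfiability has no $O(2^{(1-\delta)n})$ algorithm [IP01].

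A problem with input size $n$ and parameter $\kappa$ is in FPT if it is decidable in time $f(\kappa)n^{O(1)}$. It is in W[P] if a nondeterministic machine decides it within such a time bound using at most $f'(\kappa)\log n$ nondeterministic steps. The functions $f$ and $f'$ are computable [FG06].

## 3 Short Horn sequences of revisions

A *Q-combination* of $A_1,\ldots,A_k$ is a conjunction that contains either $A_i$ or $\neg A_i$ for each $i$ [Lib25]. It need not be Horn, but it is a union of few Horn formulae.

**Lemma 1.** *The satisfiability of a Q-combination of the formulae of a Horn sequence is decidable in time $O(N^k)$.*

*Proof.* A model falsifies a Horn formula exactly when it falsifies one of its clauses.

Suppose $p<k$ formulae are negated. Try all ways of choosing one clause from each of them. Each of the at most $N^p$ choices gives a Horn formula of size $O(N)$, made of the unnegated formulae and the negations of the chosen clauses. The Q-combination is satisfiable if and only if one of these is. The time is $O(N^{p+1})$.

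Suppose all $k$ formulae are negated. Choose one clause from each of the first $k-1$. Their negations form a set of literals. If this set is consistent, a linear scan of the last formula tells whether the negation of one of its clauses is consistent with it. The time is $O(N^k)$. ∎

**Theorem 1.** *The redundancy of any revision in a Horn sequence is decidable in time $2^{O(k)}N^k$, whatever the pattern.*

*Proof.* List the satisfiable Q-combinations by Lemma 1. They partition the models. The operators build spheres by unions and intersections with the revising formulae, so every sphere is a union of listed Q-combinations.

Represent spheres and formulae as subsets of the list. The chains of the complete and the reduced sequence are then computed and compared in time $2^{O(k)}$. ∎

Three Horn revisions therefore take cubic time.

## 4 Heterogeneous Horn sequences of revisions

Theorem 1 pays a factor $N$ for every formula, because it searches for a falsified clause. This search is needed only for heavy revisions.

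### 4.1 Separation of Horn formulae

Natural revision creates unions $K\cup X_i$, which are generally not Horn. However, the two parts of each union are disjoint. Two disjoint Horn formulae can be told apart by a test whose outcomes are both Horn.

**Lemma 2.** *If $F$ and $F'$ are Horn and $F\wedge F'$ is inconsistent, one run of forward chaining yields Horn formulae $D$ and $D'$ such that $F\models D$, $F'\models D'$ and $D'\equiv\neg D$.*

*Proof.* Let $v_1,\ldots,v_s$ be the variables derived from $F\wedge F'$, in order, before $v_{s+1}=\mathsf{false}$. For $t=1,\ldots,s+1$ let
$$c_t=\neg v_1\vee\cdots\vee\neg v_{t-1}\vee v_t .$$
The clause that derived $v_t$ entails $c_t$. Put $c_t$ in $D$ if that clause was taken from $F$, and in $D'$ otherwise. Then $F\models D$ and $F'\models D'$.

Every model falsifies exactly one $c_t$, namely the one whose $v_t$ is the first false element of the list. It therefore satisfies exactly one of $D$ and $D'$. ∎

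The formulae $D$ and $D'$ are called *separators*. A separator is stored in linear space, as the list $v_1,\ldots,v_{s+1}$ with one mark for each of its clauses.

Forward chaining works directly on this representation. It keeps a pointer to the longest derived prefix of the list, and applies a marked $c_t$ when that prefix reaches length $t-1$. On a Horn formula of size $O(N)$ conjoined with $O(k)$ separators, it takes time $O(kN)$.

### 4.2 The algorithm

**Theorem 2.** *The redundancy of any revision in a Horn sequence is decidable in time $O(4^{d+h}\,k^3\,N^{h+2})$.*

*Proof.* The algorithm covers the models with Horn formulae, called *cells*, so that every sphere is Horn inside each cell.

More precisely, a *local form* of a sphere $X$ on a cell $W$ is a formula $T$ with $W\cap T=W\cap X$, where $T$ is either $\mathsf{false}$ or a conjunction of formulae of the sequence. The algorithm keeps a local form of every current sphere on every cell. A local form stays correct when its cell is split.

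**Initial cells.** For each of the $h$ heavy revisions after the first position, choose either its formula or the negation of one of its clauses. The conjunction of the choices is a cell. There are at most $N^h$ cells, and they cover all models. Each of these $h$ formulae is true throughout a cell or false throughout it. The flat chain has local forms $\mathsf{false}$ and $\mathsf{true}$.

**Queries.** Let spheres $X$ and $X'$ have local forms $T$ and $T'$ on $W$, and let $A$ be a formula of the sequence. Since the cells cover all models:

- $A\cap X\ne\emptyset$ if and only if $W\wedge A\wedge T$ is satisfiable for some cell;
- $A\subseteq X$ if and only if $W\wedge A\models T$ for every cell;
- $X\subseteq X'$ if and only if $W\wedge T\models T'$ for every cell.

An entailment is checked clause by clause. Each query thus needs at most $N$ runs of forward chaining per cell.

**Revisions.** The first revision of the complete sequence is treated as severe, which is correct by (F2). For each revision by a formula $A$, the indexes $l$ and $u$ are found by queries. The new local forms are obtained as follows.

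*Severe, deep severe, very radical and full meet revisions.* Every new sphere is $\emptyset$, $\mathsf{true}$, an old sphere, or an old sphere intersected with $A$. The last case adds $A$ to a local form.

*Heavy revisions.* On a cell where $A$ is false, $K$ is empty as well. Every new sphere is then locally an old sphere or empty.

On a cell where $A$ is true, $A\cap X_i$ is locally $X_i$ and $A\cup X_i$ is locally $\mathsf{true}$. Moreover, $K$ is locally $X_l$. Hence both $K\cup X_i$ and $K\cup X_{i-1}\cup(A\cap X_i)$ are locally $X_{\max(i,l)}$.

*Natural revisions.* The spheres that need a new local form are $K\cup X_i$ for $i<l$. Fix a cell $W$, and let $T_i$ be the local form of $X_i$ on it.

By the definition of $l$, the Horn formulae $A$ and $W\wedge T_{l-1}$ have no common model. Lemma 2 gives complementary separators with $A\models D$ and $W\wedge T_{l-1}\models D'$. Replace $W$ by two cells.

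- On $W\wedge D$, the sphere $X_{l-1}$ is empty, and so are all smaller ones. Therefore $K\cup X_i$ is locally $K$, with local form $A\wedge T_l$.
- On $W\wedge D'$, the formula $A$ is false. Therefore $K\cup X_i$ has local form $T_i$.

**Comparison.** Process the complete sequence, and keep the local forms of its final chain. Then process the reduced sequence from the flat chain, starting with the cells just obtained. Both final chains now have local forms on the same cells. Inclusion queries tell whether they contain the same spheres.

**Running time.** At most $2d$ natural revisions are processed, and each doubles the number of cells. There are at most $4^dN^h$ cells, each with at most $2d$ separators.

By (F4), no chain is longer than $M=2^h(k+2)$. The number of queries is $O(kM+M^2)=O(4^hk^2)$. Each takes time $O(kN^2)$ per cell. This dominates the cost of splitting the cells and updating the local forms, and the product is the stated bound. ∎

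**Corollary 1.** *Redundancy in Horn sequences is decidable in time $2^{O(k)}N^{\min(k,h+2)}$. Without heavy revisions, it is decidable in time $2^{O(k)}N^2$. If only severe, deep severe, very radical and full meet revisions occur, it is polynomial for unbounded length.*

## 5 Hardness of lexicographic, restrained and moderate severe revisions

All lower bounds concern the first revision, the case of main interest in [Lib25].

### 5.1 Redundancy as covering

One condition serves all three heavy operators.

**Lemma 3.** *Let $G$ be a formula that is not valid. Let $H_1,\ldots,H_p$, with $p\geq1$, entail $G$ and have a common model. Consider a sequence that revises by $G,H_1,\ldots,H_p$ in this order. Suppose the operator of $H_1$ is neither very radical nor full meet, and the operators of $H_2,\ldots,H_p$ are heavy. Then the first revision is redundant if and only if $G\models H_1\vee\cdots\vee H_p$.*

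*Proof.* The only possible difference between the two states is one sphere, $G$ itself. Let $V_i=H_1\vee\cdots\vee H_i$, and let $I$ be the common model. The following is proved by induction to hold after the revision by $H_i$:

1. the reduced sequence has a chain $X_0,\ldots,X_s,\mathsf{true}$ with $X_s=V_i$;
2. the complete sequence has the chain $X_0,\ldots,X_s,G,\mathsf{true}$;
3. $I$ is in the first class of both states.

For $i=1$, the reduced sequence gives $\emptyset,H_1,\mathsf{true}$. The complete sequence revises the chain $\emptyset,G,\mathsf{true}$ with $l=u=1$ and $K=H_1$. Each of the six allowed operators gives $\emptyset,H_1,G,\mathsf{true}$, up to repetitions.

For the induction step, let $A=H_{i+1}$. Since $I$ satisfies $A$, the sphere $X_l$ is the first nonempty one. Both $l$ and $K$ are the same in the two chains, and $I\in K$. This proves the third point by (F1). It also shows that moderate severe revision has the same effect as lexicographic revision here. Two cases remain.

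*Lexicographic revision.* The new reduced chain ends with $A\cup X_s=V_{i+1}$ and $\mathsf{true}$. The additional sphere $G$ of the complete chain contributes $A\cap G=A$, which is already present, and $A\cup G=G$.

*Restrained revision.* The two new chains agree up to $K\cup X_s=V_i$. The reduced one continues with $V_i\cup A=V_{i+1}$ and $\mathsf{true}$. The complete one continues with $V_i\cup(A\cap G)=V_{i+1}$, then $G$, then $G\cup A=G$, and $\mathsf{true}$.

At the end, the states coincide if and only if $G$ is a sphere of the reduced sequence. Since $V_p\subseteq G\neq\mathsf{true}$, this means $G=V_p$. ∎

### 5.2 Circuits

Falsifying a Horn formula amounts to choosing one of its clauses. The next lemma makes each such choice set a whole block of inputs of a circuit. Gates have one or two inputs, and constants are built from an input $x$ as $x\wedge\neg x$ or its negation.

**Lemma 4.** *Let $\Gamma$ be a circuit whose inputs form $p\ge1$ blocks of $b\ge1$ bits. There are Horn formulae $G,H_1,\ldots,H_p$ with at most three literals per clause such that:*

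1. *$G$ is not valid, and the $H_i$ entail $G$ and have a common model;*
2. *$G\models H_1\vee\cdots\vee H_p$ if and only if $\Gamma$ is unsatisfiable.*

*They can be built in time $O(p\,|\Gamma|+p^2b\,2^b)$, which also bounds their total size.*

*Proof.* Each input or gate $g$ has two variables $g^0$ and $g^1$. Each block $i$ has a variable $y_{i,\sigma}$ for each of its $2^b$ assignments $\sigma$. The formula $G$ consists of:

- $y_{i,\sigma}\rightarrow x^{\sigma(x)}$, for every $i$, every $\sigma$ and every input $x$ of block $i$;
- $g_1^\alpha\wedge g_2^\beta\rightarrow g^{\alpha\circ\beta}$, for every gate $g=g_1\circ g_2$ and all $\alpha,\beta\in\{0,1\}$, and the analogous clauses for gates with one input;
- $\neg o^0$, where $o$ is the output.

The other formulae are
$$H_i=G\wedge\bigwedge_\sigma\neg y_{i,\sigma}.$$
The model with all variables false satisfies every $H_i$. A model with $o^0$ true falsifies $G$. This proves the first point.

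Suppose $\Gamma$ accepts $\sigma_1,\ldots,\sigma_p$. Make true exactly the variables $y_{i,\sigma_i}$ and the variables $g^\alpha$ such that $g$ evaluates to $\alpha$. This model satisfies $G$ and no $H_i$.

Conversely, a model of $G$ that satisfies no $H_i$ makes some $y_{i,\sigma_i}$ true for each $i$. Evaluate $\Gamma$ on $\sigma_1,\ldots,\sigma_p$. By induction along the circuit, the model makes $g^\alpha$ true whenever $g$ evaluates to $\alpha$. Since $o^0$ is false, the output is $1$. ∎

### 5.3 Sequences of fixed length

**Theorem 3.** *Assume SETH. Fix a pattern of length $k\ge2$ and $\varepsilon>0$. The redundancy of the first revision in Horn sequences with this pattern cannot be decided in time $O(N^{e-\varepsilon})$, even with at most three literals per clause, where:*

1. *$e=2$, for every pattern;*
2. *$e=h+1$, if positions $2,\ldots,k$ contain no full meet revision;*
3. *$e=h+2$, if in addition these positions contain a natural, severe or deep severe revision that precedes all their heavy revisions.*

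*Proof.* The negated formulae choose $e-1$ blocks of variables, and the circuit itself tries all assignments of one more block. The second case with $h=0$ follows from the first, so let $p=e-1\geq1$. Assume also $\varepsilon<1$.

Let $F$ be a CNF formula on $n$ variables. After adding at most $p$ variables, split them into $p+1$ blocks of $b$ variables. Let $\Gamma$ be the disjunction of $2^b$ copies of $F$, one for each assignment of the last block. It has $p$ blocks of inputs and size $O(2^b|F|)$. It is satisfiable exactly when $F$ is. Take $G,H_1,\ldots,H_p$ from Lemma 4.

*First case.* Here $p=1$. Revise by $H_1$ and then $k-1$ times by $G$. By (F2), the reduced sequence gives $[G,\neg G]$. By (F1), the first class of the complete sequence is $H_1$ throughout. The states therefore differ if $H_1\not\equiv G$. They coincide if $H_1\equiv G$, again by (F2).

*Second case.* Here $p=h$. Put $G$ in the first position, $H_1,\ldots,H_p$ in the later heavy positions, and $\mathsf{true}$ elsewhere.

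*Third case.* Here $p=h+1$. Put $G$ in the first position and $H_1$ in the natural, severe or deep severe position given by the assumption. Put $H_2,\ldots,H_p$ in the later heavy positions, and $\mathsf{true}$ elsewhere.

In the last two cases the revisions by $\mathsf{true}$ have no effect by (F3), and Lemma 3 applies. In all cases, the first revision is redundant if and only if $F$ is unsatisfiable.

Since $k$ is fixed, $N=O(2^{n/e}(|F|+n))$. An $O(N^{e-\varepsilon})$ algorithm would decide $F$ in time $2^{(1-\varepsilon/e)n}(|F|+n)^{O(1)}$. The saving $\varepsilon/e$ does not depend on the width of the clauses of $F$, which contradicts SETH. ∎

The *exponent* of a class of sequences is the infimum of the numbers $e$ such that redundancy in that class is decidable in time $O(N^e)$.

**Corollary 2.** *Assume SETH, and fix $k\ge2$.*

1. *For every $0\le h<k$, the Horn sequences with parameters $k$ and $h$ have exponent $\min(k,h+2)$.*
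2. *The Horn sequences of length $k$ over a nonempty set of operators have exponent $k$ if the set contains a heavy operator, and exponent $2$ otherwise.*
3. *Every single pattern without full meet revisions has exponent between $h+1$ and $h+2$.*

*Proof.* The upper bounds are Corollary 1, and the lower bounds are instances of Theorem 3. For the first point, use its second case if $h=k-1$. Otherwise use its third case, on a pattern with a natural revision in position two and no full meet. For the second point, use a homogeneous pattern. The third point is its second case. ∎

The width three in Theorem 3 cannot be lowered to two. With binary clauses, a set of literals is consistent with a formula whenever each of its subsets of size at most two is. The search of Lemma 1 then becomes a search for a clique of at most $k$ vertices, in a graph with $O(N)$ vertices built in time $O(N^2)$. For fixed $k\ge3$, fast matrix multiplication does this in time $O(N^{k-0.6})$ [NP85].

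### 5.4 Sequences of growing length

The same construction locates the end of tractability.

**Theorem 4.** *Fix a heavy operator, and consider the first revision of Horn sequences that use only this operator.*

1. *Irredundancy is W[P]-hard with parameter $k$. For lexicographic revision it is W[P]-complete.*
2. *If $g$ is computable, nondecreasing and unbounded, redundancy restricted to $k\le g(N)$ is not polynomial unless FPT $=$ W[P].*
3. *Redundancy restricted to $k\le N^\varepsilon$ is coNP-hard for every $\varepsilon>0$. Restricted to $k\le g(N)$ with $g(N)=N^{o(1)}$, it is not coNP-hard unless ETH fails.*

*Proof.*

1. Take a problem in W[P] and an instance of size $n$ with parameter $\kappa$. Its machine can be simulated by a circuit of size $(f(\kappa)n)^{O(1)}$ whose inputs are the nondeterministic choices. These form $p=f'(\kappa)$ blocks of $b=\lceil\log n\rceil$ bits. Lemmas 3 and 4 give a sequence of $p+1$ revisions, of size $f''(\kappa)n^{O(1)}$ for a computable $f''$. Its first revision is irredundant exactly when the machine accepts.

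   For membership, lexicographic revisions compare two models using only the truth values they give to the formulae. Guess two Q-combinations, and for each of them a falsified clause in every negated formula. This takes $O(k\log N)$ bits. Verify in polynomial time that both choices are satisfiable and that the two sequences compare them differently.

2. Any instance can be padded, by repeating a clause, until $g(N)\ge k$. The padding needed is a computable function of $k$. A polynomial algorithm for the restricted problem would thus put the W[P]-hard problem of the first point in FPT.

3. Apply Lemmas 3 and 4 to an arbitrary circuit with $b=1$, and pad the result to size at least $k^{1/\varepsilon}$. This is a polynomial reduction from unsatisfiability.

   If $k\le N^{o(1)}$, Theorem 1 takes time $2^{N^{o(1)}}$. A polynomial reduction from unsatisfiability would then solve 3-SAT in time $2^{n^{o(1)}}$. ∎

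The assumption FPT $\neq$ W[P] is also necessary for excluding time $f(k)N^{O(1)}$. The satisfiability of a Q-combination is in W[P], and Theorem 1 needs only $2^k$ such tests. If FPT $=$ W[P], redundancy in Horn sequences is in FPT for all eight operators together.

## 6 Hardness of natural and severe revisions

Without heavy revisions, the exponent of $N$ stays at two, but the number of cells doubles with every natural revision. Exponential growth cannot be avoided.

**Theorem 5.** *Assume ETH. The redundancy of the first revision in Horn sequences of natural and severe revisions cannot be decided in time $2^{o(k)}N^{O(1)}$, even with at most two literals per clause.*

*Proof.* Three natural revisions lift the three ways of satisfying a clause, and a severe revision merges them into one class. Four final revisions turn the outcome into the redundancy of the first.

Let $F$ have $m\geq1$ clauses $\ell_{j,1}\vee\ell_{j,2}\vee\ell_{j,3}$. Take new variables $w,z,s,t$ and $y_{j,c}$ for $1\le j\le m$ and $1\le c\le3$. Define
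$$A_{j,c}=w\wedge y_{j,c}\wedge\bigwedge_{c'\ne c}\neg y_{j,c'}\wedge(\neg z\vee\ell_{j,c}),
\qquad
Y_j=\bigwedge_{i\le j}(A_{i,1}\vee A_{i,2}\vee A_{i,3}).$$
For each $j$, the three formulae $A_{j,c}$ are Horn and pairwise inconsistent. Each is consistent with $Y_{j-1}$, by making $z$ false. The formula $Y_m\wedge z$ is satisfiable if and only if $F$ is.

Three models have a special role: $O$ makes all variables false, $I=\{s\}$ and $J=\{s,t\}$. Each of them, and each of $I\vee O$ and $I\vee J$, is defined by a conjunction of literals. Let $Z$ be the conjunction of $\neg v\vee z$ over all variables $v\neq z$. Its models are $O$ and the models of $z$.

Writing nat and sev for the two operators, the sequence is:

1. $\mathrm{nat}(J),\ \mathrm{nat}(O)$;
2. $\mathrm{nat}(A_{j,1}),\ \mathrm{nat}(A_{j,2}),\ \mathrm{nat}(A_{j,3}),\ \mathrm{sev}(O)$, for $j=1,\ldots,m$;
3. $\mathrm{nat}(w),\ \mathrm{nat}(Z)$;
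4. $\mathrm{nat}(I\vee J),\ \mathrm{nat}(I\vee O),\ \mathrm{nat}(I),\ \mathrm{nat}(J)$.

After the round $j=1$, the complete sequence gives $[O,Y_1,J,R]$ and the reduced one gives $[O,Y_1,J\cup R]$. Here $R$ is the set of all remaining models, and contains $I$. Every further revision before the fourth group has its minimal models in $O\cup Y_1$. It acts on this part identically in the two states, and leaves the classes after it unchanged.

Suppose a round $j\geq2$ starts from $[O,Y_{j-1},\ldots]$. Its natural revisions give
$$[\,Y_{j-1}\cap A_{j,3},\ Y_{j-1}\cap A_{j,2},\ Y_{j-1}\cap A_{j,1},\ O,\ \ldots\,].$$
Its severe revision puts $O$ first and merges the three classes before it. The result is $[O,Y_j,\ldots]$.

After the last round, $\mathrm{nat}(w)$ gives $[Y_m,O,\ldots]$. Then $\mathrm{nat}(Z)$ puts $Y_m\cap z$ first if $F$ is satisfiable, and $O$ first otherwise.

The two states are now $[\Lambda,J,R]$ and $[\Lambda,J\cup R]$ for the same list of classes $\Lambda$. One class of $\Lambda$ consists of $O$ alone, and it is the first exactly when $F$ is unsatisfiable. Let $\Lambda'$ be $\Lambda$ without this class, and let $R'=R\setminus I$. The fourth group acts as follows.

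| Revision | Complete sequence | Reduced sequence |
|---|---|---|
| $\mathrm{nat}(I\vee J)$ | $[J,\Lambda,R]$ | $[I\cup J,\Lambda,R']$ |
| $\mathrm{nat}(I\vee O)$ | $[O,J,\Lambda',R]$ | $[I,J,\Lambda,R']$ |
| $\mathrm{nat}(I)$ | $[I,O,J,\Lambda',R']$ | $[I,J,\Lambda,R']$ |
| $\mathrm{nat}(J)$ | $[J,I,O,\Lambda',R']$ | $[J,I,\Lambda,R']$ |

The final states coincide if and only if $O$ is the first class of $\Lambda$, that is, if and only if $F$ is unsatisfiable.

The sequence has $k=4m+8$ revisions and size polynomial in $m$. A $2^{o(k)}N^{O(1)}$ algorithm would decide $F$ in time $2^{o(m)}$, which contradicts ETH. ∎

## 7 Conclusions

The polynomial result of [Lib25] for two lexicographic Horn revisions extends to every fixed length and to all eight operators. The lower bounds limit this extension. Under SETH, each further lexicographic, restrained or moderate severe revision raises the exponent by one. Unless FPT $=$ W[P], polynomial time for these operators is lost as soon as the length may grow, however slowly.

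The other five operators keep the exponent at two. Natural revision does so because it only joins disjoint sets of models, and disjoint Horn sets can be separated without searching for a falsified clause.

Two questions are not settled here.

The first is the exponent of each individual pattern. Under SETH it is determined when $h=0$, when $h=k-1$, and in the third case of Theorem 3. For the other patterns without full meet it is only confined between $h+1$ and $h+2$. With full meet, only the bounds $2$ and $h+2$ are proved.

The second is the complexity of unbounded Horn sequences of natural revisions alone, since Theorem 5 also uses severe revisions. This case contains a simple problem about Horn formulae. Let $H_1,\ldots,H_m$ be consistent and pairwise inconsistent, and let them entail a non-valid formula $G$. The first of the natural revisions by $G,H_1,\ldots,H_m$ is redundant exactly when the $H_i$ cover $G$. Theorem 2 decides this in time $2^{O(m)}N^2$. Whether polynomial time suffices is left open.
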